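\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{The disk never minimises the third Dirac eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the positive eigenvalues $\lambda_k$ of the planar Dirac operator with mass $m\ge0$ and infinite-mass boundary conditions, under an area constraint. Antunes, Bento and Krej\v{c}i\v{r}\'ik conjectured that for some masses the disk does not minimise $\lambda_3$. We prove this for every mass: an annulus does better. More generally, for $k\ge2$, a smooth simply connected domain is improved by a small hole unless $\lambda_{k-1}=\lambda_k<\lambda_{k+1}$. We then prove a sharp lower bound. As $m\to\infty$, a single smooth hole of any shape shrinking to the centre of the unit disk lowers $\lambda_3$, relative to the disk of equal area, by at most $1+o(1)$ times the gap $\lambda_3-\lambda_2$ of that disk. The bound is attained, and only by asymptotically round holes of radius $0.1936\ldots/m$. Finally, above a critical mass, the second variation of $\lambda_3$ at the disk is positive for all smooth area-preserving deformations of the boundary other than translations.
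\end{abstract}
\maketitle

\section{Introduction}

\subsection{Prologue}
An old rule of acoustics says that clamping an additional piece of a drum cannot lower any of its tones. An early success of Dirac's equation was to explain why certain levels of the non-relativistic theory are split in two. This paper concerns a problem in which the splitting occurs and the old rule fails. The second tone of a round drum is double. Its relativistic counterpart is a pair of nearby levels, and the upper one goes down when the drum is pierced at the centre.

\subsection{The problem}
By a \emph{domain} we mean a bounded connected open set $\Omega\subset\mathbb R^2\cong\mathbb C$ with $C^\infty$ boundary. Its outward unit normal $n$ is regarded as a complex number. With $\partial=\frac12(\partial_1-i\partial_2)$, $\db=\frac12(\partial_1+i\partial_2)$ and $m\ge0$, the Dirac operator with infinite-mass boundary conditions is
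\begin{equation}\label{operator}
H=\begin{bmatrix} m&-2i\partial\\ -2i\db&-m\end{bmatrix},
\qquad
\operatorname{dom}H=\{(u_1,u_2)\in H^1(\Omega;\mathbb C^2): u_2=inu_1\text{ on }\partial\Omega\}.
\end{equation}
It is self-adjoint with discrete spectrum \cite{BFSV}. We denote its positive eigenvalues, counted with multiplicity, by $\lambda_1(\Omega)\le\lambda_2(\Omega)\le\cdots$, and we minimise them at fixed area.

Much is now known about $\lambda_1$. Ammari and Qiu \cite{AQ} proved that the disk is optimal among simply connected domains, and the square is optimal among rectangles \cite{square}. For higher eigenvalues, Martynyuk \cite{M} solved the related problem for metrics on the sphere. In the plane, higher eigenvalues were explored numerically by Antunes, Bento and Krej\v{c}i\v{r}\'ik \cite{ABK}. For unit area and $m=1$ they found a star-shaped domain with $\lambda_3\approx5.629$, against $5.739$ for the disk. They conjectured \cite[Sec.~6.2]{ABK} that \emph{there exist} masses for which the disk does not minimise $\lambda_3$.

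For small masses there is an elementary disconnected competitor. With $m=1$, three equal disks of total area one have $\lambda_3<5$, as one checks from \eqref{secular} below. This competitor loses to the disk for large $m$, when $\lambda_k^2-m^2$ approaches the $k$-th eigenvalue of the Dirichlet Laplacian. Moreover, the disk is a local minimiser of the third Dirichlet eigenvalue \cite{WK,Berger,DZ}, and is conjectured to be the global one \cite[Sec.~5.3]{Henrot}. One might therefore expect it to become optimal for heavy particles. We ask:
\begin{description}
\item[(Q1)] For which masses does the disk fail to minimise $\lambda_3$?
\item[(Q2)] How much can be gained by a small hole when the mass is large?
\item[(Q3)] For which masses is the failure detected by small deformations of the boundary?
\end{description}

\subsection{The results}
The answer to \textbf{(Q1)} is: for \emph{all} masses (Corollary~\ref{Cor}). This follows from a general obstruction (Theorem~\ref{Thm.general}). For every $k\ge2$ and $m\ge0$, a simply connected domain can minimise $\lambda_k$ among all domains of the same area only if
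\[
\lambda_{k-1}=\lambda_k<\lambda_{k+1}.
\]
The equality is the analogue of a question posed for the Dirichlet Laplacian in \cite{Henrot}. For the Robin Laplacian in dimension at least three it was obtained by Nahon \cite{Nahon}, to whom we owe the idea of drilling where the eigenfunction is small. A complex eigenfunction need not have a nodal line, and we locate a zero with the stream function of \cite{AQ}.

Our answer to \textbf{(Q2)} is a sharp lower bound (Theorem~\ref{Thm.hole}). Remove from the unit disk a single hole that shrinks to the centre as $m\to\infty$, and compare with the disk of the same area. Whatever the shape of the hole, the gain in $\lambda_3$ is asymptotically at most the splitting $\lambda_3-\lambda_2$ of that disk. The whole splitting is gained by the concentric round hole of radius
\[
\frac{J_0(j)^2}{1-J_0(j)^2}\,\frac1m\approx\frac{0.1936}{m},
\]
where $j\approx3.8317$ is the first positive zero of the Bessel function $J_1$. Every asymptotically optimal hole is close in measure to a disk of this radius.

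As for \textbf{(Q3)}, we compute the second variation of $\lambda_3$ at the unit disk (Theorem~\ref{Thm.boundary}). There is exactly one critical mass, $m_*\approx1.09$. Below it, the threefold deformation is the only unstable Fourier mode. Above it, all modes other than translations are stable. The experiment of \cite{ABK} corresponds to $m=\pi^{-1/2}\approx 0.56$ on the unit disk.

\subsection{The structure}
Section~\ref{Sec.method} recalls a scalar form of the problem and orders the eigenvalues of the disk. General domains, perforated disks and deformed disks are treated in Sections~\ref{Sec.general}, \ref{Sec.holes} and~\ref{Sec.boundary}.

\subsection{Epilogue}
We do not determine the global minimiser of $\lambda_3$, and our lower bound does not cover several holes, or a hole combined with a deformation. The results do suggest a question: is the minimiser an annulus for all large masses?

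\section{The method}\label{Sec.method}

\subsection{Preliminaries}
We use the scalar reduction of \cite{ABLO,Duran,DMS}. For $a>0$ let
\[
q_\Omega[u]=4\int_\Omega|\db u|^2+a\int_{\partial\Omega}|u|^2 .
\]
The following is contained in \cite[Thms.~1.1--1.3]{Duran}. The operator $-\Delta$, acting on functions with $u,\db u\in H^1(\Omega)$ and
\begin{equation}\label{bc}
2\bar n\,\db u+au=0\qquad\text{on }\partial\Omega,
\end{equation}
is self-adjoint with discrete spectrum. Its eigenvalues $\mu_k(\Omega,a)$ are positive and are the min-max levels of $q_\Omega[u]/\|u\|^2$, which may be taken over $H^1(\Omega)$. As $a\to\infty$ they increase to the Dirichlet eigenvalues. The min-max formula gives
\begin{equation}\label{mono}
\mu_k(\Omega,a)\le\mu_k(\Omega,ta)\le t\,\mu_k(\Omega,a),
\qquad
\mu_k(t\Omega,a)\le t^{-1}\mu_k(\Omega,a)
\qquad(t\ge1).
\end{equation}

Eliminating $u_2$ shows that $\lambda>0$ is an eigenvalue of $H$ exactly when $\lambda^2-m^2$ is an eigenvalue of the scalar problem with $a=\lambda+m$. The multiplicities agree, and $u=u_1$. By \eqref{mono}, the function $\mu_k(\Omega,\lambda+m)/(\lambda+m)-(\lambda-m)$ is continuous and strictly decreasing in $\lambda>m$. Its only zero is therefore $\lambda_k(\Omega)$, and
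\begin{equation}\label{sign}
\operatorname{sgn}\big(\lambda_k(\Omega)-\lambda\big)
=\operatorname{sgn}\big(\mu_k(\Omega,\lambda+m)-(\lambda^2-m^2)\big)
\qquad(\lambda>m).
\end{equation}
Eigenfunctions of $H$ are smooth up to the boundary by elliptic regularity.

\subsection{The disk}
Let $\D$ be the unit disk. Other radii are reached by rescaling the mass. Separation of variables gives $u=J_l(xr)e^{il\theta}$, where $l\in\mathbb Z$ and $x=\sqrt{\lambda^2-m^2}$ solves
\begin{equation}\label{secular}
t_l(x):=\frac{J_{l+1}(x)}{J_l(x)}=\frac{\sqrt{x^2+m^2}+m}{x}=:\kappa(x).
\end{equation}
The function $\kappa\ge1$ is non-increasing. We use the standard formulae
\begin{equation}\label{bessel}
t_l+\frac1{t_{l-1}}=\frac{2l}{x},
\qquad
t_l(x)=\sum_{i\ge1}\frac{2x}{j_{l,i}^2-x^2}\quad(l\ge0),
\end{equation}
where $j_{l,i}$ are the positive zeros of $J_l$, and $j=j_{1,1}$. For $l\ge0$ and $0<x<j_{l,1}$, the ratio $t_l(x)$ is thus positive, increasing in $x$ and decreasing in $l$.

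\begin{lemma}\label{Lem.disk}
For every $m\ge0$, the eigenvalues $\lambda_1(\D),\lambda_2(\D),\lambda_3(\D)$ are simple and correspond to $l=0,1,-1$, respectively. The root $x_3$ associated with $\lambda_3(\D)$ lies in $(3.1,j)$, and $x_3<3.12$ if $m=0$.
\end{lemma}

\begin{proof}
We work in $(0,j)$. For $l\le-2$ we have $t_l<0$, so there is no root. The function $t_{-1}=-J_0/J_1$ is negative before $j_{0,1}$ and then increases from $0$ to $\infty$, since $t_{-1}'=1+t_{-1}^2+t_{-1}/x$. It gives one root $x_3$, and the bounds follow from $t_{-1}(3.1)\approx0.971$ and $t_{-1}(3.12)\approx1.017$.

Similarly, $l=0$ and $l=1$ give one root each, $x_1$ and $x_2$. Since $t_1<t_0$ on $(0,j_{0,1})$ and $t_1=t_{-1}+2/x$, we have $x_1<x_2<x_3$. Finally, at $x=x_3$ and with $a=x\kappa(x)$, the recurrence gives $xt_1=a+2$ and $xt_2=4-x^2/(a+2)$. The latter is less than $a$ because $(a-1)^2+x^2>9$. Hence $t_l<\kappa$ on $(0,x_3]$ for all $l\ge2$.
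\end{proof}

\section{General domains}\label{Sec.general}

We write $B(z_0,\rho)$ for the disk with centre $z_0$ and radius $\rho$, and $B_\rho=B(0,\rho)$.

\begin{theorem}\label{Thm.general}
Let $m\ge0$, $k\ge2$, and let $\Omega$ be a domain. Assume that
\begin{itemize}
\item[(a)] $\lambda_k(\Omega)=\lambda_{k+1}(\Omega)$, or
\item[(b)] $\Omega$ is simply connected and $\lambda_{k-1}(\Omega)<\lambda_k(\Omega)$.
\end{itemize}
Then there is $z_0\in\Omega$ such that, for all small $\rho>0$, the domain $\Omega_\rho=\Omega\setminus\overline{B(z_0,\rho)}$, dilated to have area $|\Omega|$, has a strictly smaller $k$-th eigenvalue than $\Omega$.
\end{theorem}

For the third eigenvalue of the disk, even the dilation is unnecessary.

\begin{cor}\label{Cor}
For every $m\ge0$, the disk does not minimise $\lambda_3$ among domains of the same area. Moreover, $\lambda_3(\D\setminus\overline{B_\rho})<\lambda_3(\D)$ for all small $\rho>0$.
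\end{cor}

The next lemma is essentially \cite[Lems.~3.3 and 4.1]{AQ}. We follow the argument given there, with a shorter treatment of boundary zeros.

\begin{lemma}\label{Lem.zero}
If $\Omega$ is simply connected and $\lambda>\lambda_1(\Omega)$ is an eigenvalue, then the first component $u$ of every associated eigenfunction has a zero in $\Omega$.
\end{lemma}

\begin{proof}
Suppose not, and put $a=\lambda+m$, $\mu=\lambda^2-m^2$. Identify vectors with complex numbers. The field $X=2\bar u\,\db u$ is curl-free, since $2\partial X=4|\db u|^2-\mu|u|^2$ is real. By \eqref{bc} it is normal to $\partial\Omega$. Hence $X=\nabla P$ for a real function $P$ vanishing on $\partial\Omega$. For $Q=|u|^2-P$ we have $\nabla Q=2u\,\overline{\partial u}$, and
\[
\Delta P=\frac{|\nabla P|^2}{|u|^2}-\mu|u|^2,
\qquad
\Delta Q=\frac{|\nabla Q|^2}{|u|^2}-\mu|u|^2 .
\]
The first equation excludes an interior minimum, so $P>0$ in $\Omega$. Subtracting gives $\Delta(Q-P)=\nabla\log|u|^2\cdot\nabla(Q-P)$, so $Q\ge P$ by the maximum principle.

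It follows that $|u|^2\ge2P$ and $\Delta P\le|\nabla P|^2/(2P)$. Thus $\sqrt P$ is superharmonic, and Hopf's lemma gives $P\ge c\operatorname{dist}(\cdot,\partial\Omega)^2$. If $u$ vanished at $z_1\in\partial\Omega$, so would $\db u$, by \eqref{bc}. Then $P=O(|z-z_1|^3)$, a contradiction.

Every function in $C^\infty(\overline\Omega)$ is therefore of the form $u\xi$ with $\xi\in C^\infty(\overline\Omega)$. Testing the equation for $u$ with $u|\xi|^2$ and integrating by parts,
\begin{align*}
q_\Omega[u\xi]-\mu\|u\xi\|^2
&=4\int_\Omega|u|^2|\db\xi|^2+4\Re\int_\Omega\db P\,(\xi\,\partial\bar\xi-\bar\xi\,\partial\xi)\\
&=4\int_\Omega\big(Q|\db\xi|^2+P|\partial\xi|^2\big)\ge0 .
\end{align*}
So $\mu_1(\Omega,a)\ge\mu$, contrary to \eqref{sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.general} and Corollary~\ref{Cor}]
Let $\lambda=\lambda_k(\Omega)$, $a=\lambda+m$ and $\mu=\lambda^2-m^2$. Let $F_-$ be the span of the scalar eigenfunctions with eigenvalue less than $\mu$. There are a point $z_0\in\Omega$ and a subspace $F_0$ of the eigenspace of $\mu$, consisting of functions that vanish at $z_0$, with $\dim(F_-\oplus F_0)=k$. In case (a) any $z_0$ will do, because by \eqref{sign} the eigenspace has a dimension to spare. In case (b) we have $\dim F_-=k-1$, and Lemma~\ref{Lem.zero} applies.

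Let $u=u_-+u_0\in F_-\oplus F_0$ and $B=B(z_0,\rho)$. Since $|u_0|\le C\rho\|u_0\|$ on $B$, for small $\rho$ we get
\begin{align}
q_{\Omega_\rho}[u]-\mu\int_{\Omega_\rho}|u|^2
&=q_\Omega[u_-]-\mu\|u_-\|^2+a\int_{\partial B}|u|^2+\int_B\big(\mu|u|^2-4|\db u|^2\big)\notag\\
&\le-(c-C\rho)\|u_-\|^2+C\rho^2\|u_-\|\|u_0\|-4\pi\rho^2|\db u_0(z_0)|^2+C\rho^3\|u_0\|^2\notag\\
&\le-\tfrac c2\|u_-\|^2-4\pi\rho^2|\db u_0(z_0)|^2+C'\rho^3\|u_0\|^2,\label{drill}
\end{align}
with $c>0$. Hence $\mu_k(\Omega_\rho,a)\le\mu+O(\rho^3)$. The dilation factor that restores the area satisfies $t\ge1+\pi\rho^2/(2|\Omega|)$. By \eqref{mono}, $\mu_k(t\Omega_\rho,a)<\mu$ for small $\rho$, and \eqref{sign} proves the theorem.

For the disk and $k=3$, Lemma~\ref{Lem.disk} puts us in case (b), with $z_0=0$ and $F_0$ spanned by $u_0=J_1(x_3r)e^{-i\theta}$. Since $\db u_0(0)=x_3/2\ne0$, the form \eqref{drill} is negative definite for small $\rho$. By \eqref{sign}, this proves the corollary.
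\end{proof}

\section{Perforated disks}\label{Sec.holes}

\subsection{The optimal hole}
A \emph{hole} is the closure $K\subset\D$ of a simply connected domain. Let $\Omega=\D\setminus K$, and let $\Omega^*$ be the disk of area $|\Omega|$. We measure the gain by
\[
G_m(K)=\frac{\lambda_3(\Omega^*)-\lambda_3(\Omega)}{\lambda_3(\Omega^*)-\lambda_2(\Omega^*)} .
\]
Thus $G_m(K)>0$ means that $\Omega$ beats the disk, and $G_m(K)=1$ means that $\lambda_3(\Omega)=\lambda_2(\Omega^*)$. Put
\[
p=J_0(j)^2\approx0.1622,\qquad r_*=\frac p{1-p}\approx0.1936 .
\]

\begin{theorem}\label{Thm.hole}
Let $K_m$ be holes with $\max_{z\in K_m}|z|\to0$ as $m\to\infty$.
\begin{itemize}
\item[(i)] One has $\limsup_{m\to\infty}G_m(K_m)\le1$.
\item[(ii)] If $K_m=\overline{B_{r_*/m}}$, then $G_m(K_m)\to1$.
\item[(iii)] If $G_m(K_m)\to1$, then $|K_m\mathbin{\triangle}B(z_m,r_*/m)|=o(m^{-2})$ for some points $z_m$.
\end{itemize}
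\end{theorem}

No rate of shrinking is assumed, and no bound on the length or curvature of $\partial K_m$. The proof also shows that the denominator of $G_m$ is asymptotic to $j^2/(2m^3)$.

Three effects compete at this order. The hole lowers the level $l=-1$, it raises the level $l=1$, and it saves area. We bound the first two from below by duality, using test functions built from the exterior conformal map of $K$.

\subsection{Two estimates near the hole}
In this subsection all constants are absolute. Let
\[
\Phi(\zeta)=z_0+\gamma\zeta+\sum_{k\ge1}b_k\zeta^{-k},\qquad\gamma>0,
\]
map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus K$. It is classical \cite[Ch.~1]{Pom} that $K\subset\overline{B(z_0,2\gamma)}$ and
\begin{equation}\label{area}
|K|=\pi\gamma^2(1-\delta),\qquad\delta:=\gamma^{-2}\sum_{k\ge1}k|b_k|^2\in[0,1].
\end{equation}
Also $|z_0|,\gamma\le\max_K|z|$, as these are Fourier coefficients of $\Phi$ on the unit circle. Put
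\[
y=a\gamma,\qquad \ell=\gamma+\frac1a,\qquad
e_+=\frac{y^3}{2+y(1+\delta/2)},\qquad e_-=y^2\Big(1-\frac\delta2\Big)-2y .
\]
Note that $|e_\pm|\le a^2\ell^2=(1+y)^2$. Given $N\ge10$, let $\rho=N\ell$, $B=B(z_0,\rho)$ and $2B=B(z_0,2\rho)$.

\begin{lemma}\label{Lem.poincare}
For $u\in H^1(2B\setminus K)$,
\[
\int_{B\setminus K}|u|^2\le C\rho^2\Big(4\int_{2B\setminus K}|\db u|^2+a\int_{\partial K}|u|^2\Big)+C\int_{2B\setminus B}|u|^2 .
\]
\end{lemma}

\begin{proof}
By density let $u$ be smooth. Let $w=\chi u$, where $\chi$ is a cut-off supported in $2B$, equal to $1$ on $B$, with $|\nabla\chi|\le C/\rho$. Set $U=(w\circ\Phi)\sqrt{\Phi'}$ on $\{|\zeta|>1\}$.

By the Cauchy--Pompeiu formula, $U$ is the sum of the Cauchy transform of $\db U$ and the Cauchy integral of its values on the unit circle. The first operator maps $L^{4/3}$ to $L^4$, by the Hardy--Littlewood--Sobolev inequality. The second maps $L^2(\partial\D)$ to $L^4$. Indeed, after the inversion $\zeta\mapsto1/\zeta$, this follows from Carleman's inequality $4\pi\int_\D|f|^4\le(\int_{\partial\D}|f|^2)^2$ for $f$ in the Hardy space \cite{Carleman}. Hence
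\[
\|U\|_4\le C\|\db U\|_{4/3}+C\|U\|_{L^2(\partial\D)} .
\]
The $L^2$ norm of $\Phi'$ on the support of $U$ is at most $C\rho$. H\"older's inequality thus gives $\|w\|_2^2\le C\rho\|U\|_4^2$ and $\|\db U\|_{4/3}^2\le C\rho\|\db w\|_2^2$. Finally, $\|U\|_{L^2(\partial\D)}=\|u\|_{L^2(\partial K)}$ and $\rho\le a\rho^2$.
\end{proof}

\begin{lemma}\label{Lem.local}
Let $u\in H^1(B\setminus K)$, and let $h$ be harmonic in $B$ with $h=u$ on $\partial B$. Put $\beta_+=\partial h(z_0)$, $\beta_-=\db h(z_0)$ and $M^2=\rho^{-2}\int_B|\nabla h|^2$. Then
\[
D:=4\int_{B\setminus K}|\db u|^2+a\int_{\partial K}|u|^2-4\int_B|\db h|^2
\ \ge\ \frac{4\pi}{a^2}\big(e_+|\beta_+|^2+e_-|\beta_-|^2\big)-C\ell^2\Big(|\beta_+\beta_-|+\frac{M^2}N\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $z_0=0$ and that $u$ is smooth up to the boundary.

\emph{Step 1: the conformal weight.} Let $\zeta=\Phi^{-1}(z)$ and $v=\sqrt{\gamma\zeta'}$, with $v(\infty)=1$. The maximum principle gives $|\gamma\zeta-z|\le3\gamma$. By the Schwarz lemma and Cauchy's estimates,
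\begin{equation}\label{far}
\gamma\zeta=z+O\Big(\frac{\gamma^2}{|z|}\Big),\qquad
v=1+O\Big(\frac{\gamma^2}{|z|^2}\Big),\qquad
\zeta^{-2}=\frac{\gamma^2}{z^2}+O\Big(\frac{\gamma^4}{|z|^4}\Big)
\qquad(|z|\ge3\gamma).
\end{equation}
We use $|v|^2\le\frac12(1+\gamma^2|\zeta'|^2)$. It gives $\int_{B_{4\gamma}\setminus K}|v|^2\le C\gamma^2$. The image of $B_R\setminus K$ under $\gamma\zeta$ has area $\pi R^2-\pi\gamma^2+o(1)$ as $R\to\infty$, so it also gives
\begin{equation}\label{I0}
\lim_{R\to\infty}\Big(\pi R^2-\int_{B_R\setminus K}|v|^2\Big)\ge\frac{|K|+\pi\gamma^2}2=\pi\gamma^2\Big(1-\frac\delta2\Big).
\end{equation}
In the same way,
\begin{equation}\label{I2}
\int_{\mathbb C\setminus K}\frac{|v|^2}{|\zeta|^4}
\le\frac12\int_{|\zeta|>1}\frac{|\Phi'|^2+\gamma^2}{|\zeta|^4}
=\pi\gamma^2+\frac\pi2\sum_{k\ge1}\frac{k^2|b_k|^2}{k+2}
\le\pi\gamma^2\Big(1+\frac\delta2\Big).
\end{equation}
By \eqref{far}, $\int_{B_R\setminus K}|v|^2\zeta^{-2}=O(\gamma^2)$ uniformly in $R\ge4\gamma$.

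\emph{Step 2: duality.} Let $f$ be holomorphic in $B\setminus K$ and smooth up to the boundary. We have $4|\db u|^2\ge4\Re(f\db u)-|f|^2$ and $a|u|^2-2|fu|\ge-|f|^2/a$. With the holomorphic function $g=2\overline{\db h}$, Green's formula yields
\begin{equation}\label{dual}
D\ge2\Re\frac1i\oint_{\partial B}fh\,dz-\int_{B\setminus K}|f|^2-\int_B|g|^2-\frac1a\int_{\partial K}|f|^2 .
\end{equation}
Write $h=h_1+\overline{h_2}$ with $h_1,h_2$ holomorphic and $h_2(0)=0$. Then $g=2h_2'$ and $g_0:=g(0)=2\overline{\beta_-}$. Interior estimates give $|\beta_\pm|\le CM$ and, on $\overline{B_{5\gamma}}$,
\[
g=g_0+O(M/N),\qquad h_1=h_1(0)+\beta_+z+O(\gamma M/N).
\]
For a number $t$ with $|t|\le2|\beta_+|$, we choose
\[
f=v\,(g+s\zeta^{-1}+t\zeta^{-2}),\qquad f^0=v\,(g_0+t\zeta^{-2}),
\]
where $s$ is fixed by $\oint f\,dz=0$. On the circle $|z|=4\gamma$ we have $\oint f^0dz=0$ and $\oint v\zeta^{-1}dz=2\pi i\gamma$, so $s=O(M/N)$. Therefore
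\begin{equation}\label{close}
|f-f^0|\le C|v|M/N\qquad\text{on the closure of }B_{5\gamma}\setminus K .
\end{equation}

\emph{Step 3: the boundary terms.} Since $|v|^2|dz|=\gamma|d\zeta|$,
\begin{equation}\label{T1}
\int_{\partial K}|f|^2=2\pi\gamma\big(|g_0|^2+|t|^2\big)+O(\gamma M^2/N).
\end{equation}
In the integral of $fh_1$ we move the contour to $|z|=4\gamma$. The constant $h_1(0)$ drops out by the choice of $s$, and \eqref{far}, \eqref{close} give
\begin{equation}\label{T2}
\frac1i\oint_{\partial B}fh_1\,dz=2\pi\gamma^2t\beta_++O(\gamma^2|\beta_+\beta_-|)+O(\gamma^2M^2/N).
\end{equation}

\emph{Step 4: the remaining terms.} Split the Laurent series of $f$ in $2\gamma<|z|<\rho$ as $f_++f_-$, where $f_+$ contains the non-negative powers. On $\partial B$, $\overline{h_2}$ contains only negative powers of $z$, so $\frac1i\oint_{\partial B}f\,\overline{h_2}\,dz=\int_Bf_+\bar g$. The terms of \eqref{dual} not yet considered thus add up to
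\begin{equation}\label{rest}
-\int_B|f_+-g|^2+\int_B|f_+|^2-\int_{B\setminus K}|f|^2 .
\end{equation}
Here $f_+-g=((v-1)g)_+$. Powers of $z$ are orthogonal on annuli, whence
\[
\int_B|f_+-g|^2\le\frac43\int_{\rho/2<|z|<\rho}|(v-1)g|^2\le C\gamma^2M^2/N^2 .
\]
By the same orthogonality, the sum of the last two terms of \eqref{rest} is at least
\[
Y(f):=\int_{B_{4\gamma}}|f_+|^2-\int_{B_{4\gamma}\setminus K}|f|^2-\int_{|z|>4\gamma}|f_-|^2 .
\]
Apply Cauchy's formula on the circles of radii $3\gamma$ and $5\gamma$, and recall that neither $f$ nor $f^0$ has a term $z^{-1}$. By \eqref{close}, $(f-f^0)_+=O(M/N)$ in $B_{4\gamma}$, and $(f-f^0)_-=O(\gamma^2|z|^{-2}M/N)$ outside it. The corresponding parts of $f^0$ obey the same bounds without the factor $1/N$. Hence $Y(f)=Y(f^0)+O(\gamma^2M^2/N)$. Since $f^0_+=g_0$, Step~1 gives
\begin{equation}\label{T3}
Y(f^0)=\lim_{R\to\infty}\Big(\pi R^2|g_0|^2-\int_{B_R\setminus K}|f^0|^2\Big)
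\ge\pi\gamma^2\Big[\Big(1-\frac\delta2\Big)|g_0|^2-\Big(1+\frac\delta2\Big)|t|^2\Big]-C\gamma^2|g_0t| .
\end{equation}

Insert \eqref{T1}--\eqref{T3} in \eqref{dual}. Up to the error allowed in the lemma,
\[
D\ge\frac\pi{a^2}\Big[e_-|g_0|^2+4y^2\Re(t\beta_+)-y\big(2+y(1+\delta/2)\big)|t|^2\Big].
\]
The choice $t=2y\overline{\beta_+}/(2+y(1+\delta/2))$ completes the proof.
\end{proof}

\subsection{From the hole to the eigenvalue}
Let $a\to\infty$. The first three normalised scalar eigenfunctions of $\D$ are then a radial function $\varphi_0$ and $\varphi_\pm=c_\pm J_1(\sqrt{\mu_\pm}\,r)e^{\pm i\theta}$, with $c_\pm>0$. Moreover $\mu_4(\D,a)\to j_{2,1}^2>26$.

For $\varphi_\pm$, condition \eqref{bc} reads $xJ_1'(x)+(a\mp1)J_1(x)=0$, with $x=\sqrt{\mu_\pm}$. By the implicit function theorem, $\mu_\pm=\mathcal M(1/(a\mp1))$, where $\mathcal M$ is analytic near zero, $\mathcal M(0)=j^2$ and $\mathcal M'(0)=-2j^2$. In particular,
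\begin{equation}\label{split}
\mu_--\mu_+=\frac{4j^2+o(1)}{a^2}.
\end{equation}
Since $\int_\D J_1(jr)^2=\pi p$, the functions $\varphi_+$ and $\varphi_-$ converge smoothly to functions of the form $\omega z+O(|z|^3)$ and $\omega\bar z+O(|z|^3)$, where $4\pi\omega^2=j^2/p$.

\begin{prop}\label{Prop}
As $a\to\infty$ and $\max_K|z|\to0$,
\[
\mu_3(\D\setminus K,a)\ge\max_\pm\Big\{\mu_\pm+\frac{j^2e_\pm}{p\,a^2}\Big\}-o(\ell^2).
\]
If $K=\overline{B_\gamma}$ and $y$ has a finite positive limit, then equality holds up to $o(\ell^2)$.
\end{prop}

\begin{proof}
Let $\mu=\mu_3(\Omega,a)$. For the lower bound we may assume $\mu\le20$, since the right-hand side tends to $j^2<15$. Fix a sign and fix $N$. The constants $C$ below do not depend on $N$.

For $u\in H^1(\Omega)$, let $\tilde u\in H^1(\D)$ equal $u$ outside $B$ and be harmonic in $B$. Choose $u\ne0$ in the span of the first three scalar eigenfunctions of $\Omega$ so that $\tilde u\perp\varphi_0,\varphi_\mp$. Write $\tilde u=\alpha\varphi_\pm+w$ with $w\perp\varphi_0,\varphi_+,\varphi_-$, and put
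\[
W=q_\D[w],\qquad Z=\ell^2|\alpha|^2+W .
\]
For large $a$ we have $W\ge25\|w\|^2$. Since $\|\nabla\psi\|=2\|\db\psi\|$ for compactly supported $\psi$, it follows that $\|w\|^2_{H^1(B_{1/2})}\le CW$.

Since $\varphi_\pm(0)=0$, we have $\int_{2B}|\varphi_\pm|^2=o(\ell^2)$. The embedding $H^1\subset L^4$ gives $\int_{2B}|w|^2\le C\rho W$. By Lemma~\ref{Lem.poincare},
\begin{equation}\label{L2}
\int_{B\setminus K}|u|^2\le C\rho^2\Big(D+4\int_{2B}|\db\tilde u|^2\Big)+C\int_{2B}|\tilde u|^2\le C\rho^2D+o(1)Z .
\end{equation}
As $q_\Omega[u]=q_\D[\tilde u]+D$, we obtain
\begin{equation}\label{main}
0\ge q_\Omega[u]-\mu\|u\|^2\ge(\mu_\pm-\mu)|\alpha|^2+\tfrac15W+(1-C\mu\rho^2)D-o(1)Z .
\end{equation}

By the mean value property, $\beta_+$ and $\beta_-$ are the averages of $\partial\tilde u$ and $\db\tilde u$ over $B$. Therefore
\[
\beta_\pm=(\omega+o(1))\alpha+O(\sqrt W/\rho),\qquad
\beta_\mp=o(1)\alpha+O(\sqrt W/\rho),\qquad
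M\le C(|\alpha|+\sqrt W/\rho).
\]
Since $\rho=N\ell$, Lemma~\ref{Lem.local} gives
\[
D\ge\frac{j^2e_\pm}{p\,a^2}|\alpha|^2-\Big(\frac CN+o(1)\Big)Z .
\]
For large $N$, inequality \eqref{main} now becomes
\[
0\ge\Big[\mu_\pm+\frac{j^2e_\pm}{p\,a^2}-\mu-\Big(\frac CN+o(1)\Big)\ell^2\Big]|\alpha|^2+\frac W{10}.
\]
If $\alpha=0$, then $W=0$ and $\tilde u=0$. In that case \eqref{main} gives $D\le0$ and \eqref{L2} gives $u=0$, which is excluded. So the bracket is non-positive. As $N$ is arbitrary, the lower bound follows.

Now let $K=\overline{B_\gamma}$, so that $\delta=0$. Fix a radial cut-off $\chi\in C_c^\infty(\D)$ equal to $1$ near the origin, and take
\[
u_+=\varphi_++\omega\tau_+\gamma^2\chi/\bar z,\qquad
u_-=\varphi_-+\omega\tau_-\gamma^2\chi/z,\qquad
\tau_+=-\frac y{2+y},\quad\tau_-=\frac{2-y}y .
\]
Their norms tend to $1$. In $q_\Omega[u_\pm]-\mu_\pm\|u_\pm\|^2$, Green's formula reduces the terms containing $\varphi_\pm$ to integrals over $\partial K$. There $2\bar n\db\varphi_\pm+a\varphi_\pm$ equals $\omega ye^{i\theta}+o(1)$ and $\omega(y-2)e^{-i\theta}+o(1)$, respectively. Hence, up to $o(\gamma^2)$,
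\begin{align*}
q_\Omega[u_+]-\mu_+\|u_+\|^2&=2\pi\omega^2\gamma^2\big[y(1+\tau_+)^2+2\tau_+^2\big]=4\pi\omega^2e_+/a^2,\\
q_\Omega[u_-]-\mu_-\|u_-\|^2&=2\pi\omega^2\gamma^2\big[(y-2)(1+2\tau_-)+y\tau_-^2\big]=4\pi\omega^2e_-/a^2 .
\end{align*}
As a third trial function take the Dirichlet ground state of the annulus, whose Rayleigh quotient tends to $j_{0,1}^2<j^2$. The three functions have different angular momenta, so they are orthogonal both in $L^2$ and for $q_\Omega$. The min-max principle gives the upper bound.
\end{proof}

\subsection{The optimisation}
\begin{proof}[Proof of Theorem~\ref{Thm.hole}]
Let $a=\lambda_3(\Omega^*)+m$. The scalar eigenvalues involved are bounded by Dirichlet eigenvalues of a fixed annulus. So the Dirac eigenvalues involved are $m+O(1/m)$, and $a=2m+O(1/m)$. If $\lambda=\lambda_k(\Omega')$ is $\lambda_3(\Omega)$ or $\lambda_2(\Omega^*)$, then \eqref{mono} gives $|\mu_k(\Omega',a)-\mu_k(\Omega',\lambda+m)|\le C|\lambda_3(\Omega^*)-\lambda|/m$. Hence
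\[
\mu_3(\Omega^*,a)-\mu_k(\Omega',a)=\big(2m+O(1/m)\big)\big(\lambda_3(\Omega^*)-\lambda\big),
\]
and
\begin{equation}\label{G}
G_m(K_m)=(1+o(1))(1-\mathcal R),\qquad
\mathcal R:=\frac{\mu_3(\Omega,a)-\mu_2(\Omega^*,a)}{\mu_3(\Omega^*,a)-\mu_2(\Omega^*,a)} .
\end{equation}

The second and third scalar eigenvalues of $\Omega^*$ are $R^{-2}\mathcal M(1/(aR\mp1))$, where $R^2=1-\gamma^2(1-\delta)$ by \eqref{area}. So the denominator of $\mathcal R$ is $(4j^2+o(1))/a^2$, and
\[
\mu_2(\Omega^*,a)=\mu_++(j^2+o(1))\gamma^2(1-\delta).
\]
Proposition~\ref{Prop} and \eqref{split} now give
\begin{equation}\label{R}
\mathcal R\ge\frac{\Psi(y,\delta)}{4p}-o(1+y^2),\qquad\Psi=\max\{\Psi_+,\Psi_-\},
\end{equation}
where
\[
\Psi_+=e_+-py^2(1-\delta),\qquad\Psi_-=4p+e_--py^2(1-\delta).
\]

We claim that $\Psi\ge0$ on $[0,\infty)\times[0,1]$, with equality exactly at $(2r_*,0)$. If $y=0$, then $\Psi_-=4p>0$. It remains to consider $y>0$ with $\Psi_+\le0$. Then
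\[
y\le p(1-\delta)\big(2+y(1+\delta/2)\big)\le p(1-\delta/2)(2+y).
\]
In particular $y\le2r_*<1$, so $y<2-y$ and
\[
-e_-=y\Big(2-y+\frac{y\delta}2\Big)\le p\Big(1-\frac\delta2\Big)(2+y)\,(2-y)\Big(1+\frac\delta2\Big)\le p(4-y^2).
\]
Thus $\Psi_-\ge py^2\delta\ge0$. Equality forces $\delta=0$ and $y=p(2+y)$, that is, $y=2r_*$. At this point both $\Psi_+$ and $\Psi_-$ vanish, and the claim is proved.

For $y\ge4$ we have $\Psi_+\ge(\frac12-p)y^2$, which absorbs the error in \eqref{R}. Hence $\liminf\mathcal R\ge0$, which is (i). In (ii) we have $\delta=0$ and $y\to2r_*$, and \eqref{R} is an equality by Proposition~\ref{Prop}. So $\mathcal R\to0$.

In (iii) we have $\mathcal R\to0$, which forces $(y,\delta)\to(2r_*,0)$. Thus $m\gamma\to r_*$ and $|K_m|=(1+o(1))\pi\gamma^2$. For fixed $\eps>0$, \eqref{area} gives $|\Phi-z_0-\gamma\zeta|\le C_\eps\gamma\sqrt\delta$ on $|\zeta|=1+\eps$. The image of this circle surrounds $K_m$, so $K_m\subset B(z_0,(1+2\eps)\gamma)$ for large $m$. This proves (iii) with $z_m=z_0$.
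\end{proof}

\section{Deformed disks}\label{Sec.boundary}

We finish with small deformations within the star-shaped class used in \cite{ABK}. Given a smooth real function $\phi(\theta)=\sum_N\phi_Ne^{iN\theta}$, let $\D_\eps$ be the domain $\{r<e^{\eps\phi(\theta)}\}$, dilated to have area $\pi$.

\begin{theorem}\label{Thm.boundary}
For every $m\ge0$ there is $c>0$ such that
\[
\lambda_3(\D_\eps)=\lambda_3(\D)+c\,\eps^2\sum_{N\ge2}S_N|\phi_N|^2+O(\eps^3)\qquad(\eps\to0)
\]
for each fixed $\phi$, with $S_N$ given by \eqref{SN} below. One has $S_N>0$ for $N=2$ and for all $N\ge4$. There is $m_*\in(0,\infty)$ such that $S_3$ has the sign of $m-m_*$.
\end{theorem}

Solving $S_3=0$ numerically gives $m_*\approx1.09$, or about $1.94$ for the disk of unit area. For larger masses the disk passes the second-order test in every direction, although it is not a minimiser.

\begin{proof}
Let $\lambda=\lambda_3(\D)$, $a=\lambda+m$, $b=\lambda-m$, $x=\sqrt{ab}$, $\kappa=a/x$ and $L=2\lambda+1$. We may assume $\phi_0=0$.

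\emph{Step 1: the formula.} Pull back the problem on $\{r<e^{d+\eps\phi}\}$ to $\D$, and multiply $u_2$ by a smooth unimodular factor that restores the boundary condition of the disk. This gives a smooth family of elliptic problems on a fixed domain. The simple eigenvalue $\lambda_3$ and its eigenfunction therefore depend smoothly on $(d,\eps)$, up to the boundary. By \eqref{secular}, $\partial_d\lambda_3<0$ at the origin. So we can choose $d=d_1\eps+d_2\eps^2+O(\eps^3)$ to keep the eigenvalue equal to $\lambda$. The resulting domain has some area $A(\eps)$, and
\[
\lambda_3(\D_\eps)-\lambda=(c'+O(\eps))(A(\eps)-\pi),\qquad c'>0 .
\]

Put $v=-(2/x)e^{-i\theta}\db u$. The normal is $e^{i(\theta-\alpha)}$ with $\tan\alpha=\eps\phi'$, so \eqref{bc} reads
\begin{equation}\label{bceps}
(v-\kappa u)+i\tan(\alpha/2)\,(v+\kappa u)=0\qquad\text{at }\log r=d+\eps\phi,
\end{equation}
where $\tan(\alpha/2)=\eps\phi'/2+O(\eps^3)$. The Taylor coefficients of $u$ in $\eps$ solve $-\Delta u=x^2u$ in $\D$, so they are Fourier--Bessel series. We normalise
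\[
u=\frac{J_{-1}(xr)e^{-i\theta}}{\kappa J_{-1}(x)}+\eps\sum_Nc_NJ_{N-1}(xr)e^{i(N-1)\theta}+O(\eps^2).
\]
On the mode $J_l(xr)e^{il\theta}$, the expression $v-\kappa u$ has radial part $g_l=J_{l+1}(xr)-\kappa J_l(xr)$. With a dot for $r\partial_r$, the Bessel recurrences give
\[
\dot g_l=(2\lambda r-2l-1)\,\kappa J_l(xr)+(ar-l-1)\,g_l .
\]
At $r=1$ we thus have $g_{-1}=0$, $\dot g_{-1}=L\kappa J_{-1}$ and $\ddot g_{-1}=-\kappa J_{-1}$. Also $g_l\ne0$ for $l\ne-1$, because $\lambda$ is simple.

The terms of order $\eps$ in \eqref{bceps} give $d_1=0$ and $c_Ng_{N-1}=-(L-N)\phi_N$ for $N\ne0$. The coefficient of $\eps^2e^{-i\theta}$ then gives
\[
Ld_2=\sum_{N\ne0}|\phi_N|^2\Big[\frac12+(L-N)\Big(a-\frac N2\Big)+(L-N)^2\frac{\kappa J_{N-1}}{g_{N-1}}\Big].
\]
For $N\ge1$ put $\eta_N=xt_N(x)$ and $s_N=N-\eta_N-b$. By \eqref{bessel},
\[
\frac{\kappa J_{N-1}}{g_{N-1}}=-1-\frac b{N+s_N},\qquad
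\frac{\kappa J_{-N-1}}{g_{-N-1}}=-1+\frac b{N-s_N}.
\]
Now $A(\eps)-\pi=2\pi\eps^2(d_2+\sum_{N\ne0}|\phi_N|^2)+O(\eps^3)$. Pairing $N$ with $-N$, this becomes $2\pi L^{-1}\eps^2\sum_{N\ge1}S_N|\phi_N|^2+O(\eps^3)$, where
\begin{equation}\label{SN}
S_N=1-N^2+\frac{2b\,(L+s_N)(N^2+Ls_N)}{N^2-s_N^2}.
\end{equation}
Since $\eta_1=a+2$, we have $s_1=-L$ and $S_1=0$, as translation invariance requires.

\emph{Step 2: the modes $N\ne3$.} By \eqref{secular}, $a=-xJ_0(x)/J_1(x)$ and $b=-xJ_1(x)/J_0(x)$. With a prime for $d/dx$,
\begin{equation}\label{ab}
xa'=x^2+a^2+2a,\qquad xb'=-x^2-b^2 .
\end{equation}
So $m=(a-b)/2$ increases with $x$, while $b$ decreases. Lemma~\ref{Lem.disk} gives $b<3.12$, $a\ge x>3.1$ and $L>7.2$. Evaluating \eqref{bessel} at $x=j$, where $\eta_2=4$, and using monotonicity, we get $0<\eta_3<2.33$ and $0<\eta_N<1.71$ for $N\ge4$.

For $N=2$ we have $s_2=-2-\sigma$, with $\sigma=2b/(a+2)\in(0,2)$. Hence
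\[
S_2=-3+\frac{(a+2)(L+s_2)(L|s_2|-4)}{4+\sigma}>-3+\frac{5\cdot3\cdot10}6>0 .
\]

Let $N\ge4$ and $s=s_N$, so that $s>-0.83$. We have
\[
0<N-s=b+\frac{ab}{2N+2-\eta_{N+1}}<\frac{b\,(a+2N)}{2N},\qquad
L+s=a+1+N-\eta_N>\frac{a+2N}2 .
\]
Thus $b(L+s)/(N-s)>N$. By \eqref{SN}, it suffices to show $2(N^2+Ls)\ge N(N+s)$, that is, $N(N-s)+2Ls\ge0$. This is clear if $s\ge0$. If $s<0$, then $b>2.29$, so $L<j^2/b+b+1<11$. In that case $N^2-(2L-N)|s|>16-18\cdot0.83>0$.

\emph{Step 3: the mode $N=3$.} Let $s=s_3$, so that $0.67-b<s<3$ and $s^2<9$. Write $S_3=2(F-4)$, where
\[
F=\frac{b(L+s)(9+Ls)}{9-s^2},\qquad b(L+s)=x^2+b(4-\eta_3)>9 .
\]
At $m=0$ we have $b=x>3.1$ and $\eta_3>x^2/8>1.2$. So $s<-1.3$ and $F<0$. As $m\to\infty$, we have $b\to0$ and $L\to\infty$, so $F\to\infty$.

It remains to show that $F'>0$ whenever $F=4$. Bessel's equation and \eqref{ab} give
\[
xb'=b(1-L),\qquad xL'=L^2-2bL-1,\qquad xs'=9-s^2-2bs,
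\]
and therefore
\[
\frac{xF'}F=1+L-6b+\frac8{L+s}+\frac{8s+36b}{9+Ls}-\frac{4bs^2}{9-s^2}.
\]
If $F=4$, then $0<9+Ls<4$, so $-9/7<s<0$. The last fraction is then less than $b$. Since $s>-b$, the preceding one exceeds $7b$. Hence $F'>0$, and $S_3$ changes sign exactly once.
\end{proof}

\end{document}
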